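# On the Best User Equilibrium in Capacitated Traffic Networks with Non-Monotone Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Stier Moses proved that the best user equilibrium of a capacitated network is within a factor $\alpha(\mathcal L)$ of the system optimum, where $\alpha(\mathcal L)$ is the anarchy value of a class $\mathcal L$ of non-decreasing latency functions. Their argument uses only first-order optimality conditions, and it may give no finite bound when latencies can decrease. In this paper, we determine the worst-case ratio for every class of continuous non-negative latencies. No monotonicity is assumed, and arcs may interact as long as the latencies have a potential. First, we define a constant $\sigma(\mathcal L)$, which is at most $\alpha(\mathcal L)$ in the classical setting, and show that it bounds the ratio under arbitrary closed convex side constraints. Second, for every smaller factor we construct an uncapacitated multicommodity network in which all equilibria exceed that factor. Hence, capacities leave the worst-case ratio unchanged for each such class. We evaluate $\sigma(\mathcal L)$ for latencies of bounded elasticity and for symmetric affine interactions.

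## 1. Introduction

A route-guidance system that wants its advice to be followed can recommend a user equilibrium in the sense of Wardrop (1952). If there are several equilibria, it is free to recommend the best one. The loss relative to the system optimum is then measured by what is now called the price of stability (Anshelevich et al. 2008). Roughgarden and Tardos (2002) and Roughgarden (2003) bounded this loss for uncapacitated networks, and Schulz and Stier Moses (2002) showed that their bounds survive the introduction of arc capacities.

More precisely, Theorem 3.5 of Schulz and Stier Moses bounds the ratio of the best equilibrium to the system optimum by the anarchy value $\alpha(\mathcal L)$. It assumes that each $\ell\in\mathcal L$ is non-decreasing and differentiable and that $x\ell(x)$ is convex. Correa, Schulz, and Stier-Moses (2004) removed convexity and differentiability and also treated discontinuities. Benita et al. (2020) found the exact ratio for continuous non-decreasing functions under mild assumptions on the class. Interacting arcs were studied by Chau and Sim (2003), Perakis (2007), Correa, Schulz, and Stier-Moses (2008), and Lazar, Coogan, and Pedarsani (2017).

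These bounds rest on the variational inequality satisfied by an equilibrium. That inequality cannot separate good equilibria from bad ones when latencies are not monotone, which happens in two natural ways. The waiting time on a transit line falls as ridership grows and service becomes more frequent (Mohring 1972). Also, crossing traffic may delay a driver more than the traffic on the driver's own road does. In such cases one can fall back on comparing the values of a potential function (Roughgarden and Tardos 2002; Anshelevich et al. 2008), but this comparison is generally not tight.

In this paper, we determine the ratio for every class $\mathcal L$ of continuous non-negative latencies that have a potential. The last condition is automatic if the latency of each arc depends only on its own flow. First, we define the *stability value* $\sigma(\mathcal L)$ and show that some equilibrium is within a factor $\sigma(\mathcal L)$ of the optimum, under capacities or any other closed convex side constraints (Theorem 3.5). For continuous non-decreasing functions, this recovers the known bounds. Second, we prove that no smaller factor is valid, even without side constraints (Theorem 4.3). This is the main technical part, because an instance must be built in which *every* stationary point of a non-convex potential is expensive.

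For example, suppose that latencies may grow as fast as $x^4$ and fall as fast as $x^{-1/10}$. The first-order argument gives no finite bound, the comparison of potentials gives $5.56$, and the exact ratio is approximately $2.92$.

Several of our tools have earlier sources. Combining equilibrium conditions with a potential inequality is a known technique for atomic games; see Christodoulou and Gairing (2016). Extracting bad instances by duality follows the primal-dual method of Bilò (2018). Our construction adapts spatial coupling from coding theory (Kudekar, Richardson, and Urbanke 2011), in particular the shift argument of Yedla et al. (2012). That argument uses monotone profiles, which are not available here, and we use decreasing weights instead. The passage to a network relies on the deletion method of Erdős (1959).

Section 2 describes the model, and Section 3 proves the upper bound. Tight instances are constructed in Section 4. Section 5 contains explicit values, and Section 6 discusses what remains open.

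## 2. The Basic Model

An instance has a directed network $G=(V,A)$ and finitely many origin-destination (OD) pairs with positive demands. A *flow* $f$ distributes each demand over the simple paths of its OD-pair. We use the same letter for the resulting vector of arc loads.

A *latency map* of dimension $k$ is a continuous map $\ell:\mathbb R^k_+\to\mathbb R^k_+$ that has a *potential*. This is a function $\Phi$ with $\Phi(0)=0$ and
$$\Phi(y)-\Phi(x)=\int_0^1\big\langle \ell(x+\tau(y-x)),\,y-x\big\rangle\,d\tau\qquad\text{for all }x,y\in\mathbb R^k_+ .$$
Every continuous non-negative function of one variable is a latency map. For continuously differentiable maps of higher dimension, the condition says that the Jacobian is symmetric, as in Dafermos (1971). We write $C_\ell(x):=\langle x,\ell(x)\rangle$.

Let $\mathcal L$ be any non-empty set of latency maps, possibly of different dimensions. The arcs of $G$ are partitioned into *blocks*, and a map from $\mathcal L$ gives the latencies of the arcs in each block as a function of their loads. The usual *separable* model is the case in which all blocks are single arcs.

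The *direct sum* of finitely many latency maps applies them to disjoint sets of coordinates, and its potential is the sum of their potentials. Let $\mathcal L^\oplus$ be the set of direct sums of members of $\mathcal L$, with repetitions allowed. The arc latencies of the whole network then form a map $\ell^G\in\mathcal L^\oplus$. A path $P$ has latency $\ell_P(f):=\sum_{a\in P}\ell^G_a(f)$, and the total travel time is $C(f):=\langle f,\ell^G(f)\rangle$.

In the absence of side constraints, $f$ is a *user equilibrium* if each path that carries flow is shortest for its OD-pair. Summing over paths shows that such a flow satisfies
$$\langle \ell^G(f),\,f-g\rangle\le 0\qquad\text{for every flow } g. \tag{2.1}$$

## 3. The Capacitated Case

We now require the arc loads to lie in a closed convex set $\mathcal X$. Arc capacities correspond to $\mathcal X=\{x: x_a\le c_a \text{ for all } a\in A\}$. Flows that meet this requirement are *feasible*, and we assume that one exists. A *system optimum* $f^*$ minimizes $C$ among them.

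**Definition 3.1.** A feasible flow $f$ is a *user equilibrium* if $\ell_P(f)\le\ell_{P'}(f)$ whenever $P$ and $P'$ serve the same OD-pair and some positive amount of flow can be moved from $P$ to $P'$ without losing feasibility.

Schulz and Stier Moses impose this inequality only when every arc of $P'$ has residual capacity. An equilibrium in our sense is therefore one in theirs. Without side constraints, both notions agree with that of Section 2.

### 3.1. Why First-Order Conditions Do Not Suffice

Take two parallel arcs and unit demand. Let the latencies be $(\delta+x)^{-q}$ and the constant $\delta^{-q}$, where $0<q<1$ and $\delta>0$. Sending everything along the first arc is an equilibrium of cost less than $1$. Sending everything along the second arc is an equilibrium of cost $\delta^{-q}$. Both satisfy (2.1), and their ratio is unbounded as $\delta\to0$. A finite guarantee must therefore use more than (2.1).

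### 3.2. Beckmann User Equilibrium

Following Beckmann, McGuire, and Winsten (1956) and Schulz and Stier Moses, we minimize the potential of $\ell^G$ over the feasible flows. We call a *global* minimizer a *Beckmann user equilibrium*. One exists by compactness.

For a latency map $\ell$ with potential $\Phi$ and load vectors $x,y$, define
$$D_{\ell,x,y}(t):=\int_0^1\big\langle \ell(x+\tau t(y-x)),\,y-x\big\rangle\,d\tau,\qquad 0\le t\le1 .$$
This function is jointly continuous in $(t,x,y)$ and additive under direct sums. Moreover,
$$D_{\ell,x,y}(0)=\langle\ell(x),y-x\rangle,\qquad t\,D_{\ell,x,y}(t)=\Phi(x+t(y-x))-\Phi(x).$$
We call $(\ell,x,y)$ a *test triple* if $\ell\in\mathcal L^\oplus$ and $D_{\ell,x,y}\ge0$ on $[0,1]$.

**Lemma 3.2.** *Let $f$ be a Beckmann user equilibrium. Then $(\ell^G,f,g)$ is a test triple for every feasible flow $g$, and $f$ is a user equilibrium.*

*Proof.* The segment from $f$ to $g$ is feasible, so $t\,D_{\ell^G,f,g}(t)\ge0$ on $[0,1]$. The first claim follows, by continuity in the case $t=0$. If $g$ arises from $f$ by moving $\varepsilon>0$ units from $P$ to $P'$, then $0\le D_{\ell^G,f,g}(0)=\varepsilon(\ell_{P'}(f)-\ell_P(f))$. □

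### 3.3. The Stability Value

Like the anarchy value, our constant is defined by inequalities that involve one member of $\mathcal L$ at a time and no network.

**Definition 3.3.** A number $\rho\ge1$ is *admissible* if there is a finite non-negative Borel measure $\mu$ on $[0,1]$ such that
$$C_\ell(x)+\int_{[0,1]} D_{\ell,x,y}\,d\mu\ \le\ \rho\,C_\ell(y)\qquad\text{for all }\ell\in\mathcal L\text{ and } x,y\ge0. \tag{3.1}$$
The *stability value* $\sigma(\mathcal L)$ is the infimum of the admissible numbers, and it is $\infty$ if there are none.

**Lemma 3.4.**

(a) *If $\sigma(\mathcal L)<\infty$, every test triple satisfies $C_\ell(x)\le\sigma(\mathcal L)\,C_\ell(y)$.*

(b) *If $1\le\rho<\sigma(\mathcal L)$, there is a test triple with rational $x$ and $y$ such that $\min_t D_{\ell,x,y}(t)>0$ and $C_\ell(x)>\rho\,C_\ell(y)$.*

*Proof.* By additivity, (3.1) extends to $\mathcal L^\oplus$. Its integral is non-negative for a test triple, which gives (a).

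For (b), some map in $\mathcal L$ is not identically zero, since otherwise $1$ would be admissible. Starting at a point where one of its coordinates is positive and slightly increasing the corresponding load, we obtain a triple whose function $D$ is strictly positive on $[0,1]$.

Consider the Banach space of pairs $(h,b)$, where $h$ is a continuous function on $[0,1]$ and $b\in\mathbb R$. Let $\mathcal K$ be the convex cone generated by the pairs
$$\big(D_{\ell,x,y},\ C_\ell(x)-\rho\,C_\ell(y)\big),\qquad \ell\in\mathcal L,\ x,y\ge0 .$$
Let $\mathcal U$ be the open convex cone of pairs with $\min h>0$ and $b>0$.

Suppose that $\mathcal K\cap\mathcal U=\emptyset$. By the Hahn–Banach and Riesz theorems, some non-zero functional $(h,b)\mapsto\int h\,d\mu+\lambda b$ is non-positive on $\mathcal K$ and non-negative on $\mathcal U$. The latter property forces $\mu\ge0$ and $\lambda\ge0$. The triple with $D>0$ rules out $\lambda=0$. Then $\mu/\lambda$ satisfies (3.1), contradicting $\rho<\sigma(\mathcal L)$.

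Hence, a finite non-negative combination of generators lies in $\mathcal U$. Since $\mathcal U$ is open, we may make all coefficients and load vectors rational. After clearing the denominators of the coefficients, the combination describes a direct sum with the required properties. □

Thus $\sigma(\mathcal L)$ is the least number, at least $1$, that bounds the cost ratio of all test triples. The upper bound is now immediate.

**Theorem 3.5.** *Let $\mathcal L$ be a class of latency maps with $\sigma(\mathcal L)<\infty$. In every instance with latencies from $\mathcal L$ and closed convex side constraints, each Beckmann user equilibrium $f$ satisfies*
$$C(f)\le\sigma(\mathcal L)\,C(f^*).$$
*In particular, the best user equilibrium satisfies this bound.*

*Proof.* By Lemma 3.2, $f$ is a user equilibrium and $(\ell^G,f,f^*)$ is a test triple. Apply Lemma 3.4(a). □

The earlier arguments correspond to particular measures. In the separable non-decreasing case, the anarchy value $\alpha=\alpha(\mathcal L)$ satisfies
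$$x\ell(x)\le\alpha\,\big(y\ell(y)+(x-y)\ell(x)\big)\qquad\text{for all }x,y\ge0 .$$
This is (3.1) for a mass $\alpha$ at $t=0$. Hence $\sigma(\mathcal L)\le\alpha(\mathcal L)$, and the theorem of Schulz and Stier Moses follows. In this case $D$ is non-decreasing in $t$, so it is optimal to put all mass at $0$, which leads to the formula of Benita et al. (2020).

A mass at $t=1$ gives the comparison of potentials. If $\kappa_1C_\ell\le\Phi\le\kappa_2C_\ell$ throughout $\mathcal L$, with $\kappa_1>0$, then the mass $1/\kappa_1$ shows that $\sigma(\mathcal L)\le\kappa_2/\kappa_1$. Section 5 gives classes for which neither choice is optimal.

## 4. Tight Instances

Throughout this section, fix $\rho$ with $1\le\rho<\sigma(\mathcal L)$ and a triple $(\ell,x,y)$ from Lemma 3.4(b). Let $k$ be its dimension and $\Phi$ the potential of $\ell$. Put
$$z(t):=x+t(y-x),\qquad \varphi(t):=\Phi(z(t))-\Phi(x),\qquad \psi(t):=C_\ell(z(t)).$$
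The derivative $\varphi'(t)=\langle\ell(z(t)),y-x\rangle$ is continuous, and for some $\eta>0$,
$$\varphi(0)=0,\qquad \varphi(t)\ge\eta t\ \text{ on }[0,1],\qquad \psi(0)>\rho\,\psi(1). \tag{4.1}$$

It is not enough to build a network whose load vectors form the segment from $x$ to $y$. The function $\varphi$ may have other local minima, and these may be cheap equilibria. We remove them by coupling many copies of the segment.

### 4.1. A Chain of Coupled Copies

Let $N$ and $m$ be positive integers, and let $n:=Nm$. For $s\in[0,1]^n$, set $s_j:=0$ for $j\le0$ and
$$t_i=t_i(s):=\frac1m\sum_{j=i-m+1}^{i}s_j,\qquad i=0,\dots,n .$$
In the network below, $s_j$ will be the fraction of group $j$ that takes its second route, and the arcs at level $i$ will have loads close to $z(t_i)$. Level $i$ receives the weight $w_i:=n+1-i$. With $W:=\sum_{i=1}^n w_i=n(n+1)/2$, define
$$\widehat C(s):=\frac1W\sum_{i=1}^n w_i\,\psi(t_i),\qquad \widehat R(s):=\frac1W\sum_{i=1}^n w_i\,\varphi'(t_i)\,(t_i-t_{i-1}).$$
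The first quantity models the total travel time. The second models the left-hand side of (2.1) when each group imitates its predecessor. We write $\mathbf 1$ for the all-ones vector.

**Lemma 4.1.** *There are $N$, $m$, and $\varepsilon>0$ such that every $s\in[0,1]^n$ with $\widehat R(s)\le\varepsilon$ satisfies*
$$\widehat C(s)-\varepsilon>\rho\,\big(\widehat C(\mathbf 1)+\varepsilon\big).$$

*Proof.* Let $\bar\psi:=\max\psi$. We have $t_i(\mathbf 1)=1$ for $i\ge m$, and the levels $i<m$ have total weight at most $mn\le 2W/N$. Hence $\widehat C(\mathbf 1)\le\psi(1)+2\bar\psi/N$. By (4.1), we can fix $N$ so that
$$\psi(0)>\rho\,\big(\psi(1)+2\bar\psi/N\big). \tag{4.2}$$

Let $\omega$ be the modulus of continuity of $\varphi'$. Since $|t_i-t_{i-1}|\le1/m$, the mean value theorem gives
$$\varphi'(t_i)(t_i-t_{i-1})\ge\varphi(t_i)-\varphi(t_{i-1})-\frac{\omega(1/m)}{m}.$$
Summation by parts, together with $t_0=0$ and (4.1), yields
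$$\sum_{i=1}^n w_i\big(\varphi(t_i)-\varphi(t_{i-1})\big)=\sum_{i=1}^n\varphi(t_i)\ge\eta\sum_{i=1}^n t_i .$$
Therefore $\eta\sum_i t_i\le W\big(\widehat R(s)+\omega(1/m)/m\big)$.

Take $\varepsilon:=1/n^2$ and suppose that $\widehat R(s)\le\varepsilon$. As $w_i\le n$, we obtain
$$\frac1W\sum_{i=1}^n w_it_i\le\frac1\eta\Big(\frac1n+N\,\omega(1/m)\Big).$$
The right-hand side tends to $0$ as $m\to\infty$ with $N$ fixed. Since $\psi$ is bounded and continuous, Markov's inequality shows that $\widehat C(s)\to\psi(0)$, uniformly over all such $s$. The claim follows from (4.2) for large $m$. □

### 4.2. From the Chain to a Network

We must realize the chain with the maps in $\mathcal L$, which we may not rescale. We must also prevent drivers from combining pieces of different routes into new paths. A sparse random assignment of routes to arcs achieves both goals.

**Lemma 4.2.** *For all $N$, $m$, and $\varepsilon>0$, there is an acyclic instance with latencies from $\mathcal L$, no side constraints, and at most two paths per OD-pair, together with a number $\Lambda>0$ and a map $f\mapsto s(f)\in[0,1]^n$, such that*

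(a) *$|C(f)/\Lambda-\widehat C(s(f))|\le\varepsilon$ for every flow $f$;*

(b) *$s(g)=\mathbf 1$ for some flow $g$;*

(c) *$\widehat R(s(f))\le\varepsilon$ for every user equilibrium $f$.*

*Proof.* **Parameters.** Let $\Delta_r:=|y_r-x_r|$ and $\Delta:=\sum_{r=1}^k\Delta_r>0$. Let $Z$ be the box with opposite corners $x$ and $y$. On $Z\times Z$, consider the continuous functions
$$\Psi_1(v,v'):=\langle\ell(v),v\rangle,\qquad\Psi_2(v,v'):=\langle\ell(v),v-v'\rangle .$$
Choose $\delta>0$ so small that each $\Psi\in\{\Psi_1,\Psi_2\}$ has two properties. Its value changes by at most $\varepsilon/4$ when both arguments move by at most $\sqrt\delta$ in the $1$-norm, and $(8\sqrt\delta+\delta)\max|\Psi|\le\varepsilon/4$.

Next, choose a positive integer $M$ such that all $M\Delta_r$ are integers and $\sum_r\sqrt{\Delta_r/M}\le\delta$. Choose an integer $T\ge n\Delta^2/(2\delta^2W)$. Two further integers $Q\ge M\Delta$ and $K$ will be taken large, in this order.

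**Commodities and sections.** For each $j=1-m,\dots,n$, create a *group* of $Q$ commodities $(j,1),\dots,(j,Q)$, each with demand $1/M$. Commodities with $j\ge1$ will have two routes, numbered $0$ and $1$. The others will have only route $0$.

A *state* $\xi$ specifies the fraction $\xi_u\in[0,1]$ of each commodity $u$ that takes route $1$. Thus $\xi_u=0$ in the groups $j\le0$. Let $s_j$ be the average of $\xi$ over group $j$.

For each level $i=1,\dots,n$, create $TQw_i$ *sections*. A section consists of $k$ new arcs with latency map $\ell$. There are $E:=TQW$ sections in all. Fix a linear order on their $kE$ arcs.

Let $a$ be the $r$th arc of a section at level $i$. Draw a uniformly random set $S(a)$ of $M\Delta_r$ commodities from the $mQ$ commodities in groups $i-m+1,\dots,i$, independently for all arcs. If $y_r>x_r$, place $a$ on route $1$ of each member of $S(a)$ that has such a route. If $y_r<x_r$, place $a$ on route $0$ of each member. In addition, $a$ carries a fixed background load $\min\{x_r,y_r\}$. Its total load in state $\xi$ is
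$$v_a(\xi)=x_r+\frac{\operatorname{sgn}(y_r-x_r)}{M}\sum_{u\in S(a)}\xi_u .$$
In particular, the load vector $v_e(\xi)$ of every section $e$ lies in $Z$.

**Loads are accurate in all states.** For fixed $\xi$, the load $v_a(\xi)$ has mean $z_r(t_i(s))$. Sampling without replacement has no larger variance than sampling with replacement, so its variance is at most $\Delta_r/M$. Therefore the errors
$$\operatorname{err}_e(\xi):=\|v_e(\xi)-z(t_i(s))\|_1\qquad(e\text{ at level }i)$$
are independent, lie in $[0,\Delta]$, and have expectation at most $\delta$. By the inequality of Hoeffding (1963), the bound
$$\sum_e\operatorname{err}_e(\xi)\le2\delta E \tag{4.3}$$
fails with probability at most $\exp(-2\delta^2E/\Delta^2)\le\exp(-nQ)$.

The left-hand side of (4.3) is convex in $\xi$, so its maximum is attained at one of the $2^{nQ}$ states with entries in $\{0,1\}$. Consequently, (4.3) holds for all states simultaneously with probability at least $1-2^{nQ}\exp(-nQ)$. This tends to $1$ as $Q\to\infty$.

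**Removing shortcuts.** A *shortcut* consists of arcs $a_1<\dots<a_\nu$, where $\nu\ge2$, and distinct commodities $u_1,\dots,u_\nu$ such that $u_{h-1},u_h\in S(a_h)$ for all $h$. Here $u_0:=u_\nu$.

A set $S(a)$ contains two specified commodities with probability at most $(M\Delta/(mQ))^2$. Because the arcs of a shortcut are listed in increasing order, the expected number of shortcuts is at most
$$\sum_{\nu\ge2}\frac{(kE)^\nu}{\nu!}\,\big((n+m)Q\big)^\nu\Big(\frac{M\Delta}{mQ}\Big)^{2\nu}\le\exp\Big(\frac{kTW(n+m)M^2\Delta^2}{m^2}\Big)=:B .$$
The number $B$ does not depend on $Q$. With probability at least $1/2$, there are at most $2B$ shortcuts. For large $Q$, we can therefore fix an outcome that satisfies (4.3) for all states and has at most $\delta E$ shortcuts. For each shortcut, delete a section that contains one of its arcs. At most $\delta E$ sections are deleted, and no shortcut remains.

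By (4.3), in any state at most $2\sqrt\delta E$ sections have error greater than $\sqrt\delta$. Let $\xi,\xi'$ be any two states, with group averages $s,s'$. For $\Psi\in\{\Psi_1,\Psi_2\}$, the choice of $\delta$ gives
$$\Big|\frac1E\sum_{e\text{ remaining}}\Psi\big(v_e(\xi),v_e(\xi')\big)-\frac1W\sum_{i=1}^n w_i\,\Psi\big(z(t_i(s)),z(t_i(s'))\big)\Big|\le\frac\varepsilon2 . \tag{4.4}$$
Indeed, deleted sections contribute at most $\delta\max|\Psi|$ to this difference. Sections that are inaccurate in either state contribute at most $8\sqrt\delta\max|\Psi|$, and the others at most $\varepsilon/4$.

**The network.** Give each remaining section arc its own tail and head, and give each commodity its own origin and destination. For each route, add private *connectors* that lead from the origin through the arcs of the route, in increasing order, to the destination. A route without section arcs is a single connector. The resulting network is acyclic. A positive background load on $a$ is supplied by an OD-pair from the tail of $a$ to its head, whose only path is $a$.

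We claim that the only paths of a commodity $u$ are its routes. Any such path alternates between connectors and section arcs, and its first and last connectors belong to $u$. The owners of two consecutive connectors both lie in $S(a)$, where $a$ is the arc between them.

Suppose that the owner changes somewhere along the path. List the successive owners, suppressing immediate repetitions, and take a shortest stretch of length at least two whose first and last owners agree. The arcs at which its changes occur are in increasing order, so they form a shortcut with these owners. This is impossible. Hence all connectors on the path belong to $u$. The routes of $u$ have no arc in common, so the path is one of them. It follows that flows correspond exactly to states, and we let $s(f)$ be the vector of group averages.

It remains to assign latencies to the connectors. Fix any map in $\mathcal L$ and make each connector the first arc of a separate block with this map. Any other arcs of that block are added as isolated arcs and carry no flow. Finally, replace each section by $K$ copies, and each of its arcs by a path through the $K$ corresponding copies. This changes neither the available routes nor the loads. Put $\Lambda:=KE$.

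The number of connectors does not depend on $K$, and each carries at most $1/M$ units. For large $K$, their contributions to $C(f)$ and to $\langle\ell^G(f),f-f'\rangle$ are thus at most $\varepsilon\Lambda/2$ in absolute value, for all flows $f$ and $f'$.

**Verification.** Part (a) follows from (4.4) with $\Psi_1$. For (b), send all groups $j\ge1$ along route $1$.

For (c), let $f$ be a user equilibrium with state $\xi$. Let $f'$ be the flow with $\xi'_{(j,h)}:=\xi_{(j-1,h)}$ for $j\ge1$. Then $t_i(s')=t_{i-1}(s)$ for $i=1,\dots,n$, and
$$\Psi_2\big(z(t_i),z(t_{i-1})\big)=\varphi'(t_i)(t_i-t_{i-1}).$$
Using (4.4) with $\Psi_2$ and then (2.1), we conclude that
$$\widehat R(s(f))\le\frac{\langle\ell^G(f),f-f'\rangle}{\Lambda}+\varepsilon\le\varepsilon .\qquad\square$$

**Theorem 4.3.** *Let $\mathcal L$ be any class of latency maps, and let $1\le\rho<\sigma(\mathcal L)$. There is an acyclic multicommodity instance with latencies from $\mathcal L$, no side constraints, and at most two paths per OD-pair, in which every user equilibrium $f$ satisfies $C(f)>\rho\,C(f^*)$.*

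*Proof.* Apply Lemma 4.2 with the parameters from Lemma 4.1. Every user equilibrium $f$ satisfies
$$\frac{C(f)}\Lambda\ge\widehat C(s(f))-\varepsilon>\rho\,\big(\widehat C(\mathbf 1)+\varepsilon\big)\ge\rho\,\frac{C(g)}\Lambda\ge\rho\,\frac{C(f^*)}\Lambda .\qquad\square$$

Together with Theorem 3.5, this gives the main result of the paper.

**Corollary 4.4.** *For every class $\mathcal L$ of latency maps, the worst-case ratio of the best user equilibrium to the system optimum in multicommodity networks equals $\sigma(\mathcal L)$. The value is the same whether one allows no side constraints, arc capacities, or arbitrary closed convex side constraints.*

The corollary also holds for the weaker equilibrium notion of Schulz and Stier Moses. That notion includes all Beckmann user equilibria, and it agrees with ours on the instances of Theorem 4.3.

## 5. Explicit Values

### 5.1. Latencies of Bounded Elasticity

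For $p\ge0$ and $0\le q<1$, let $\mathcal L_{p,q}$ consist of the continuous functions $\ell:\mathbb R_+\to\mathbb R_+$ for which $x^{-p}\ell(x)$ is non-increasing and $x^q\ell(x)$ is non-decreasing on $(0,\infty)$. For positive differentiable functions, this means $-q\le x\ell'(x)/\ell(x)\le p$. The class contains all polynomials of degree at most $p$ with non-negative coefficients, the functions $(\delta+x)^{-q}$ with $\delta>0$, and their non-negative combinations.

Put $\theta:=1-q$. For $v,t\in[0,1]$, define
$$F_v(t):=\frac{1-(1-t+tv)^{p+1}}{p+1},\qquad H(v):=\sup_{0<t\le1}\frac{\theta\,F_v(t)}{t^\theta}.$$
The function $H$ is finite because $F_v(t)\le t$. It is lower semicontinuous, being a supremum of continuous functions.

**Theorem 5.1.** *We have $\sigma(\mathcal L_{p,q})=1/\kappa$, where $\kappa:=\min_{0\le v\le1}\big(v^{p+1}+H(v)\big)$.*

*Proof.* The choices $t=1$ and $v=1$ show that $\theta/(p+1)\le\kappa\le1$. Consider a test triple with coordinates $(\ell_r,x_r,y_r)$ and potentials $\Phi_r$. Write $a_r:=x_r\ell_r(x_r)$ and $b_r:=y_r\ell_r(y_r)$. Coordinates with $x_r=y_r=0$ can be ignored.

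Let $I$ be the set of coordinates with $y_r<x_r$, and put $v_r:=y_r/x_r$ for $r\in I$. On $[0,x_r]$ we have $\ell_r(\tau)\ge\ell_r(x_r)(\tau/x_r)^p$. Hence
$$b_r\ge a_rv_r^{p+1},\qquad \Phi_r(x_r)-\Phi_r(x_r+t(y_r-x_r))\ge a_rF_{v_r}(t).$$
Let $a:=\sum_{r\in I}a_r$, and choose $v\in[0,1]$ with $av^{p+1}=\sum_{r\in I}a_rv_r^{p+1}$. Minkowski's inequality gives $\sum_{r\in I}a_rF_{v_r}(t)\ge aF_v(t)$.

For $r\notin I$, put $u_r:=x_r/y_r\in[0,1]$. On $(0,y_r]$ we have $\ell_r(\tau)\le\ell_r(y_r)(\tau/y_r)^{-q}$. Hence $a_r\le b_ru_r^\theta$, and
$$\Phi_r(x_r+t(y_r-x_r))-\Phi_r(x_r)\le\frac{b_r}\theta\Big((t+(1-t)u_r)^\theta-u_r^\theta\Big)\le\frac{b_r}\theta(1-u_r^\theta)\,t^\theta\le\frac{b_r-a_r}\theta\,t^\theta .$$
For the middle inequality, note that $\zeta\mapsto(t+(1-t)\zeta^{1/\theta})^\theta$ is the $1/\theta$-norm of an affine function of $\zeta\in[0,1]$. It is therefore convex, and at $\zeta=u_r^\theta$ it is at most $(1-\zeta)t^\theta+\zeta$.

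The test condition now implies $\sum_{r\notin I}(b_r-a_r)\ge aH(v)$. Consequently,
$$C_\ell(y)\ge a\big(v^{p+1}+H(v)\big)+\sum_{r\notin I}a_r\ge\kappa\,C_\ell(x),$$
and Lemma 3.4(b) gives $\sigma(\mathcal L_{p,q})\le1/\kappa$.

Conversely, let $v$ attain $\kappa$, and let $b>H(v)$. Take the two functions $\tau^p$ and $b(\delta+\tau)^{-q}$, with $x=(1,0)$ and $y=(v,1)$. This is a test triple if
$$\frac b\theta\big((\delta+t)^\theta-\delta^\theta\big)\ge F_v(t)\qquad\text{for all }t\in[0,1]. \tag{5.1}$$
For $q=0$, (5.1) follows from $b>H(v)$. For $q>0$, choose $t_0\in(0,1)$ with $b(2t_0)^{-q}\ge1$. If $\delta,t\le t_0$, the left-hand side is at least $t\ge F_v(t)$. On $[t_0,1]$, it converges uniformly to $bt^\theta/\theta$ as $\delta\to0$. This limit exceeds $F_v(t)$ by at least $(b-H(v))t_0^\theta/\theta$. Thus (5.1) holds for small $\delta$.

The triple has $C_\ell(x)=1$ and $C_\ell(y)\le v^{p+1}+b$. Apply Lemma 3.4(a) and let $b\downarrow H(v)$. □

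For $q=0$ and $p>0$, we have $H(v)=1-v$. The theorem then returns the familiar value $\big(1-p(p+1)^{-(p+1)/p}\big)^{-1}$.

For $p,q>0$, the result is strictly better than both standard arguments. First-order conditions give no finite bound, by Section 3.1. The comparison of potentials gives $(p+1)/\theta$, whereas $\kappa>\theta/(p+1)$. To see this, take $t=1$ if $v>0$. If $v=0$, observe that $F_0(t)/t^\theta$ has a negative derivative at $t=1$. The following values are rounded to two decimals.

| $(p,q)$ | First-order bound | Comparison of potentials | Exact ratio |
|---|---|---|---|
| $(1,\,0)$ | 1.33 | 2.00 | 1.33 |
| $(1,\,1/10)$ | $\infty$ | 2.22 | 1.69 |
| $(1,\,1/2)$ | $\infty$ | 4.00 | 3.74 |
| $(4,\,0)$ | 2.15 | 5.00 | 2.15 |
| $(4,\,1/10)$ | $\infty$ | 5.56 | 2.92 |
| $(4,\,1/2)$ | $\infty$ | 10.00 | 7.81 |

### 5.2. Affine Interactions

For $\beta\ge1$, let $\mathcal A_\beta$ consist of the maps $\ell(x)=Jx+b$, where $b\ge0$ and $J$ is a symmetric matrix with non-negative entries such that
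$$x^\top Jy\le\beta\sqrt{(x^\top Jx)(y^\top Jy)}\qquad\text{for all }x,y\ge0 .$$
Positive semidefinite matrices satisfy this condition with $\beta=1$. The matrix $J_\beta:=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}$ models a crossing at which the other stream causes $\beta$ times as much delay as one's own. It satisfies the condition because $x^\top J_\beta y\le\beta\|x\|_1\|y\|_1$ and $x^\top J_\beta x\ge\|x\|_1^2$ for $x,y\ge0$.

**Theorem 5.2.** *For all $\beta\ge1$,*
$$\sigma(\mathcal A_\beta)=\begin{cases}\dfrac4{4-\beta^2}&\text{if }\beta^2\le4/3,\\[2mm] 1+\sqrt{1-\beta^{-2}}&\text{if }\beta^2\ge4/3.\end{cases}$$

*Proof.* Let
$$\kappa:=\min_{v\ge0}\max\{1-\beta v+v^2,\ (1+v^2)/2\}\le1,\qquad v_0:=\beta-\sqrt{\beta^2-1}.$$
The first term is the larger one on $[0,v_0]$, the two terms agree at $v_0$, and the second is increasing. The minimum is therefore attained at $v=\min\{\beta/2,v_0\}$. Moreover, $\beta/2\le v_0$ exactly when $\beta^2\le4/3$. Substitution shows that $1/\kappa$ is the claimed value.

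By the Cauchy–Schwarz inequality, $\mathcal A_\beta$ is closed under direct sums. For a test triple, put $X:=x^\top Jx$ and $Y:=y^\top Jy$. The conditions $D(0)\ge0$ and $D(1)\ge0$ give
$$\langle b,y\rangle-\langle b,x\rangle\ge\max\{X-\beta\sqrt{XY},\ (X-Y)/2\}.$$
Hence $C_\ell(y)\ge\langle b,x\rangle+\kappa X\ge\kappa\,C_\ell(x)$.

For the converse, use the minimizer $v\in(0,1]$ and take $J=J_\beta$, $x=(1,0)$, $y=(0,v)$, and $b=(0,(\kappa-v^2)/v)\ge0$. The function $D$ is affine, with
$$D(0)=\kappa-(1-\beta v+v^2)\ge0,\qquad D(1)=\kappa-(1+v^2)/2\ge0 .$$
This is a test triple with $C_\ell(x)=1$ and $C_\ell(y)=\kappa$. Lemma 3.4 completes the proof. □

At $\beta=1$, we recover the bound $4/3$ of Chau and Sim (2003). For every $\beta$, the exact ratio is below the value $2$ obtained by comparing potentials. A measure concentrated at $0$ cannot certify less than $\beta^2$, as is seen from $J=J_\beta$, $b=0$, $x=(1,0)$, and $y=(0,1/\beta)$.

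### 5.3. A Single OD-Pair

For the classes considered by Roughgarden (2003), networks of parallel arcs already exhibit the worst case. Without monotonicity, this can fail. Moreover, capacities can change the ratio once the number of OD-pairs is restricted. The example below adapts the harmonic instance of Anshelevich et al. (2008).

**Proposition 5.3.** *Let $0<q<1$, and consider instances with one OD-pair and latencies from $\mathcal L_{0,q}$. Without side constraints, some user equilibrium is optimal. With capacities, the worst-case ratio is $1/(1-q)$, even for parallel arcs.*

*Proof.* All functions in the class are non-increasing. Let $d$ be the demand, and choose a path that minimizes $\sum_{a\in P}\ell_a(d)$. No path has a smaller latency under any flow. Without side constraints, sending all traffic along this path is thus optimal and an equilibrium.

With capacities, Theorems 3.5 and 5.1 give the upper bound $1/(1-q)$. For the lower bound, take unit demand and an uncapacitated arc with latency $\ell(x)=(\delta+x)^{-q}$. Add parallel arcs $j=1,\dots,n$ with capacity $1/n$ and constant latency $\ell((j+1)/n)$.

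If the uncapacitated arc carries $u>0$ units, more than $n(1-u)$ of the other arcs are strictly shorter. One of them has residual capacity, so the flow is not an equilibrium. The only equilibrium therefore fills the $n$ capacitated arcs. Its cost tends to $\int_0^1\ell$ as $n\to\infty$, and this integral tends to $1/(1-q)$ as $\delta\to0$. The optimum costs at most $\ell(1)<1$. □

## 6. Conclusion

The principle that capacities do not worsen the best user equilibrium extends well beyond increasing latency functions. In multicommodity networks, it holds for every class of continuous non-negative latencies with a potential, and the common worst-case ratio is the stability value. No rule for selecting an equilibrium has a better worst-case guarantee than minimizing the Beckmann potential.

Our results have three limitations. We assume continuity, so the results of Correa et al. (2004) on discontinuous latencies are not subsumed. Asymmetric interactions have no potential and are not covered. Finally, without monotonicity the Beckmann program is generally non-convex, and we do not claim that its minimizer can be computed efficiently. It would be useful to know which guarantees efficient algorithms can achieve, and to determine the ratio for networks with one OD-pair and an arbitrary class of latencies.
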